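\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\newcommand{\Qc}{Q_{\mathrm c}}
\newcommand{\Qu}{Q_{\mathrm u}}
\newcommand{\Qe}{Q_{\mathrm e}}

\title{Minimax limits for smoothed treatment-time interventions with survival outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\sc Summary}
To obtain root-$n$ inference on treatment timing in the illness-death model, Martinussen, Knudsen and Rytgaard replace an exact treatment time by the natural treatment time conditioned on a window. We ask how much could be gained by changing their estimator, or their intervention. Let the treatment hazard and the death hazards have H\"older smoothness $\gamma$ and $\beta$, with $d$ baseline covariates whose density is bounded above and below, positivity, independent censoring, and a window ending before the time horizon. We consider all fixed rules that turn a patient's natural treatment-time distribution into a distribution on the window, with no continuity required in that input. If the rule is affine, root-$n$ estimation requires $\gamma+\beta\geq(d+1)/2$. If it is not, it requires $\gamma\geq d/4$ and $\gamma+\beta\geq d/2$. Both regions are attained up to their boundaries, the first by uniform randomization and the second by conditioning. Thus no window rule saves the time dimension and also lets smooth death hazards compensate for an arbitrarily rough treatment hazard. The robustness property stated for the conditioning estimand cannot hold for any estimator, and for small $\gamma$ and large $\beta$ this estimand has a slower minimax rate than the exact-time risk. An intervention that depends on $n$ and pools over neighbouring covariate values is root-$n$ estimable whenever $\gamma+\beta>d/2$, and this threshold cannot be lowered.

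\section{Introduction}

When a causal estimand is hard to estimate, it is common to change the intervention. Treatment timing is a typical case. The risk of death when treatment starts at a given time point is not pathwise differentiable. \citet{mkr} therefore let treatment start in a window around that point, according to its natural distribution conditioned on the window. They derive the efficient influence function and a one-step estimator, and they state that each term of the remainder pairs errors in two different nuisance components. There are many other ways to spread treatment over a window. To judge how far their results can be improved, one needs a lower bound that ranges over interventions as well as estimators.

Several interventions that depend on the natural treatment distribution have been studied. Conditioning on a range gives the representative interventions of \citet{young}. Shifts and modified treatment policies are treated by \citet{diaz} and \citet{haneuse}. \citet{kennedy} observed that the influence-function estimator of an incremental effect is not doubly robust, and a squared error in the treatment hazard also appears in the conditions of \citet{zhao}. Closest to our question is the work of \citet{wen}, who show in discrete time that certain interventions that are affine in the treatment distribution admit doubly robust estimators. The lower bounds of \citet{schindl} and \citet{geodesy} concern specific families of interventions as they concentrate on a point. \citet{jin} give lower bounds for smooth functionals with and without the mixed bias property, in terms of the accuracy of black-box nuisance estimators. In H\"older models, the threshold $d/4$ for nonlinear integral functionals goes back to \citet{bickel} and \citet{birge}, and the threshold $d/2$ for the sum of two smoothness indices to \citet{robins08,robins09}.

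These results suggest that one should choose an affine intervention. We show that this choice always has a cost. Under any affine intervention that does more than withhold treatment, the treatment time acts as an extra covariate, and the threshold is at least $(d+1)/2$. The intervention of \citet{mkr} avoids the extra dimension, but it needs smoothness $d/4$ of the treatment hazard, as does every intervention that is not affine. We also construct estimators that reach these thresholds in the presence of deaths before treatment and independent censoring. It follows that, among fixed window rules of the kind defined in Section~\ref{sec:setting} and up to boundaries, there are exactly two maximal regions of root-$n$ estimability. We are not aware of an earlier result of this kind.

\section{Intervention rules in the illness-death setting}
\label{sec:setting}

\subsection{Preamble}

We follow the notation of \citet{mkr}. The states are 0 (untreated), 1 (treated) and 2 (dead), $T$ is the time of death, and $L\in[0,1]^d$, $d\geq1$, is a baseline covariate with density $f$. We choose the time unit so that follow-up ends, and risk is evaluated, at time 1. The transition hazards are $\alpha_{01}(u|l)$, $\alpha_{02}(u|l)$ and $\alpha_{12}(r|u,l)$, where $u$ in the last of these is the treatment time. The counting processes out of state 0 are $N_{01}$ and $N_{02}$, with at-risk indicator $Y_0$. Put
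$$
S_{0j}(u|l)=e^{-\int_0^u\alpha_{0j}(s|l)ds},\qquad S_0=S_{01}S_{02},\qquad S_1(r|u,l)=e^{-\int_u^r\alpha_{12}(s|u,l)ds},
$$
and
$$
g(u|l)=\alpha_{01}(u|l)S_{01}(u|l),\qquad m(u,l)=S_{02}(u|l)S_1(1|u,l).
$$
We call $g$ the natural treatment density. The function $m(u,l)$ is the probability of surviving when treatment is scheduled at $u$, and $u=1$ corresponds to no treatment. We take the causal validity of hazard interventions as given and study only estimation.

Let $\|\cdot\|_s$ be the H\"older norm of order $s>0$ on a unit cube. It bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest ones. For $\gamma,\beta>0$ and $B\geq2$, the model $\mathcal P(\gamma,\beta,B)$ consists of the laws with
$$
B^{-1}\leq f\leq B,\qquad \alpha_{01}\geq B^{-1},\qquad
\|\alpha_{01}\|_\gamma\leq B,\qquad \|\alpha_{02}\|_\beta\leq B,\qquad \|\alpha_{12}\|_\beta\leq B,
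$$
where $\alpha_{12}$ is the restriction to $r\geq u$ of a function on $[0,1]^{d+2}$. The censoring time $C$ is independent of everything else, and has an unknown survival function $K$ with hazard at most $B$. We observe $n$ independent censored histories.

\subsection{Defining the class of interventions}

A \emph{rule} $Q$ takes a covariate value $l$ and a positive continuous function $g$ on $[0,1]$ with $\int g<1$, and returns a probability measure $Q(g,l)$ on $[0,1]$. This is the distribution of the scheduled treatment time. We assume that $Q$ is jointly measurable and, for fixed $g$, weakly continuous in $l$. The latter is automatic when $Q$ depends on $g$ alone. No continuity in $g$ is assumed, and $Q(g,l)$ may have atoms. The rule does not change with $n$. Its interventional risk and minimax error are
$$
\psi_Q=1-E\int m(u,L)\,Q\{g(\cdot|L),L\}(du),\qquad
R_n(Q)=\inf_{\hat\psi}\sup_{\mathcal P(\gamma,\beta,B)}\{E(\hat\psi-\psi_Q)^2\}^{1/2}.
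$$
We say that $Q$ is \emph{root-$n$ estimable at} $(\gamma,\beta)$ if $R_n(Q)=O(n^{-1/2})$ for every $B$.

Let $\mathcal G$ be the convex set of positive, infinitely differentiable $g$ on $[0,1]$ with $\int g<1$. Fix a window $W=[u_-^*,u_+^*]$ with $0\leq u_-^*<u_+^*<1$. We call $Q$
\begin{itemize}
\item a \emph{window rule} if $Q(g,l)(W)=1$ for all $g$ and $l$;
\item \emph{affine} if $g\mapsto Q(g,l)$ preserves convex combinations in $\mathcal G$, for every $l$;
\item a \emph{withholding rule} if there is a function $w(u,l)\in[0,1]$ such that, for all $g\in\mathcal G$ and all $l$, $Q(g,l)(du)=w(u,l)g(u)du$ on $[0,1)$.
\end{itemize}
Under a withholding rule, treatment goes ahead at its natural time with probability $w$ and is otherwise cancelled. Such a rule is affine. It is never a window rule, since it gives $W$ mass at most $\int g<1$.

\bigskip
{\bf Example.} With $c^*=\int_Wg(u)du$ and $u^*\in W$, three window rules are
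$$
\Qc(g)(du)=\frac{I(u\in W)g(u)}{c^*}\,du,\qquad
\Qu(g)(du)=\frac{I(u\in W)}{|W|}\,du,\qquad \Qe(g)=\delta_{u^*}.
$$
The conditioning rule $\Qc$ gives the estimand of \citet{mkr} and is not affine. The uniform rule $\Qu$ and the exact-time rule $\Qe$ are affine. So is a grace period that keeps natural times in $W$ and moves all others to $u_+^*$. Outside the class of window rules, delaying treatment by a fixed amount is affine, while multiplying the treatment hazard by a positive constant other than 1 is not. The natural course and ``never treat'' are withholding rules. \hfill$\square$

\section{A lower bound over all rules}

Our main result is the following.

\begin{thm}\label{thm:lower}
Let $\gamma,\beta>0$, and let $Q$ be any rule that is not a withholding rule. There are constants $B$ and $c>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] If $Q$ is affine and $\gamma+\beta<(d+1)/2$, then
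$$R_n(Q)\geq c\,n^{-2(\gamma+\beta)/(2\gamma+2\beta+d+1)}.$$
\item[(b)] If $Q$ is not affine and $\gamma<d/4$, then
$$R_n(Q)\geq c\,n^{-4\gamma/(4\gamma+d)}.$$
This bound already holds in a submodel in which both death hazards are known and infinitely differentiable.
\item[(c)] If $\gamma+\beta<d/2$, then
$$R_n(Q)\geq c\,n^{-2(\gamma+\beta)/(2\gamma+2\beta+d)}.$$
\end{itemize}
All three bounds hold even if $L$ is known to be uniform and there is no censoring.
\end{thm}

All proofs are in the Appendix. Each of these rates is slower than $n^{-1/2}$ by a power of $n$. The theorem therefore also excludes any estimator for which $n^{1/2}(\hat\psi-\psi_Q)$ is tight uniformly over the model. Indeed, restrict such an estimator to $[0,1]$ and take its median over $\lceil8\log n\rceil$ disjoint subsamples. By Hoeffding's inequality, the result would have root mean squared error $O\{(\log n/n)^{1/2}\}$.

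The idea behind part (a) can be seen from the weight $dQ(g)/(g\,du)$ given to a treated patient. For $\Qc$ the weight on $W$ is $1/c^*(l)$, a function of $d$ variables. For $\Qu$ it is proportional to $1/g(u|l)$, a function of $d+1$ variables. To keep rapid oscillations of $g$ in time out of the weight, a rule must copy them into $Q(g)$, multiplied by the current weight. An affine rule responds to an oscillation in the same way at every $g$. It can therefore succeed only if its weight is the same at every $g$, which makes it a withholding rule. The proof compares two values of $g$ so that the unknown response of the rule cancels.

\subsection{Consequences for the one-step estimator}

Theorem 4.2 of \citet{mkr} gives asymptotic normality provided that the remainder is $o_p(n^{-1/2})$, and we do not dispute that implication. The theorem and its discussion go on to describe the remainder as a sum of products of errors in different components. Every such product is zero when $\alpha_{02}$, $\alpha_{12}$ and $K$ are known. Any fixed working treatment hazard would then give a root-$n$ estimator, which Theorem~\ref{thm:lower}(b) rules out when $\gamma<d/4$. Hence no estimator has this form of robustness.

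The missing term is easy to display when $\alpha_{02}=0$ and there is no censoring. Put
$$
\bar m(l)=\frac1{c^*(l)}\int_Wm(u,l)g(u|l)\,du .
$$
Then $1-\psi_{\Qc}=E\bar m(L)$ is a missing-data mean with propensity $c^*$; see \citet[Example 2]{wen}. Its one-step estimator has the usual remainder
$$
E\left[\{\bar m_n(L)-\bar m(L)\}\,\frac{c_n^*(L)-c^*(L)}{c_n^*(L)}\right],
$$
where the subscript $n$ marks estimates. Because $\bar m$ involves $g$, an error in the treatment hazard enters both factors, even if $m$ is known.

\section{Attaining the thresholds}

We now show that the thresholds in Theorem~\ref{thm:lower} are sharp and that withholding rules must be excluded from it. Write $\rho_n=(\log n)^7/n$. The symbol $\lesssim$ hides constants that depend only on $d,\gamma,\beta,B$ and $W$.

\begin{thm}\label{thm:upper}
In the model $\mathcal P(\gamma,\beta,B)$, for all large $n$:
\begin{itemize}
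\item[(a)] $R_n(\Qc)\lesssim n^{-1/2}+\rho_n^{\{\gamma+\min(\gamma,\beta)\}/d}$;
\item[(b)] $R_n(\Qu)\lesssim n^{-1/2}+\rho_n^{(\gamma+\beta)/(d+1)}$;
\item[(c)] $R_n(Q)\lesssim n^{-1/2}+\rho_n^{(\gamma+\beta)/d}$, if $Q(g)(du)=w(u)g(u)du$ on $[0,1)$ for all $g$, where $w:[0,1]\to[0,1]$ is measurable;
\item[(d)] $R_n(\Qe)\lesssim n^{-\beta/(2\beta+1)}$, if $\beta>d/2$.
\end{itemize}
\end{thm}

The estimators are $U$-statistics of slowly growing order. Expanding an inverse Gram matrix in a series and estimating each term without bias is the idea behind the higher-order influence functions of \citet{robins08} and \citet{liu}; see \citet{chang} for related debiasing of smooth functionals. Here we must also correct for deaths before treatment, which we do with a matrix-valued product integral. The estimator in (a) does not estimate $S_1(1|u,l)$ as a function of $u$. The rate in (d) is the familiar one-dimensional rate for a dose-response curve \citep{bonvini,kim}, and we include it for comparison. Combining the two theorems gives the following classification.

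\begin{cor}\label{cor}
In the model of Section~\ref{sec:setting}, let
$$
\mathcal R_{\mathrm c}=\{\gamma>d/4,\ \gamma+\beta>d/2\},\qquad
\mathcal R_{\mathrm u}=\{\gamma+\beta>(d+1)/2\}.
$$
The rule $\Qc$ is root-$n$ estimable on $\mathcal R_{\mathrm c}$, and $\Qu$ is root-$n$ estimable on $\mathcal R_{\mathrm u}$. For any rule that is not a withholding rule, and so for any window rule, the set on which it is root-$n$ estimable lies in the closure of $\mathcal R_{\mathrm u}$ if the rule is affine, and in the closure of $\mathcal R_{\mathrm c}$ otherwise.
\end{cor}

Neither region contains the other; see Figure~\ref{fig}. In this sense the choice of \citet{mkr} cannot be improved. A window rule that is root-$n$ estimable at a single point outside the closure of $\mathcal R_{\mathrm c}$ loses all points with $\gamma+\beta<(d+1)/2$. Moreover, when $\gamma<d/4$ and $d/2<\gamma+\beta<(d+1)/2$, ``never treat'' is root-$n$ estimable but no window rule is.

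\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=6.4cm,y=4.2cm,font=\small]
\fill[gray!15] (.25,.25)--(.5,0)--(1,0)--(.25,.75)--cycle;
\fill[gray!15] (0,1)--(.25,.75)--(.25,1.3)--(0,1.3)--cycle;
\fill[gray!40] (.25,.75)--(1,0)--(1.3,0)--(1.3,1.3)--(.25,1.3)--cycle;
\draw[->] (0,0)--(1.37,0) node[right]{$\gamma$};
\draw[->] (0,0)--(0,1.37) node[above]{$\beta$};
\draw[thick] (0,1)--(1,0);
\draw[thick] (.25,1.3)--(.25,.25)--(.5,0);
\draw[dashed] (0,.5)--(.25,.25);
\draw[dotted] (.25,0)--(.25,.25);
\node[below] at (.25,0){$d/4$};
\node[below] at (.5,0){$d/2$};
\node[below] at (1,0){$(d+1)/2$};
\node[left] at (0,.5){$d/2$};
\node[left] at (0,1){$(d+1)/2$};
\node at (.85,.8){$\Qc$ and $\Qu$};
\node at (.5,.25){$\Qc$};
\node at (.125,1.1){$\Qu$};
\node at (.125,.62){none};
\node at (.125,.15){none};
\end{tikzpicture}
\caption{Root-$n$ estimable window rules, drawn for $d=1$. ``None'' refers to all fixed window rules. ``Never treat'' and the intervention of Theorem~\ref{thm:pooled} reach down to the line $\gamma+\beta=d/2$.}
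\label{fig}
\end{figure}

\bigskip
{\bf Example.} Smoothing can make the estimand harder to estimate. Suppose that $\beta>d/2$ and $\gamma<\beta d/(4\beta+4)$. Then $4\gamma/(4\gamma+d)<\beta/(2\beta+1)$, so for large $B$ the ratio $R_n(\Qc)/R_n(\Qe)$ grows at least as a power of $n$. For instance, take $d=10$, a Lipschitz treatment hazard and $\beta=6$. The exact-time risk, which has no influence function, can be estimated at rate $n^{-6/13}$. Its pathwise differentiable replacement cannot be estimated faster than $n^{-2/7}$. \hfill$\square$
\bigskip

Corollary~\ref{cor} concerns rules that are fixed and that use only the treatment density at the patient's own covariate value. If both requirements are dropped, a vanishing modification of $\Qc$ closes the gap.

\begin{thm}\label{thm:pooled}
In the model $\mathcal P(\gamma,\beta,B)$, for all large $n$, there are probability densities $q_n(\cdot|l)$ on $W$, depending on the law only through $f$ and $\alpha_{01}$, such that
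$$
\sup_{u\in W,\,l}|q_n(u|l)-g(u|l)/c^*(l)|\lesssim\rho_n^{\gamma/d},
$$
and the estimator of Theorem~\ref{thm:upper}(a) estimates $1-E\int_Wm(u,L)q_n(u|L)du$ with root mean squared error $\lesssim n^{-1/2}+\rho_n^{(\gamma+\beta)/d}$.

Conversely, if $\gamma+\beta<d/2$ and $B$ is large, the bound of Theorem~\ref{thm:lower}(c) holds for every sequence of interventions supported on $W$, however they depend on $n$ and on the underlying law.
\end{thm}

\section{Concluding remarks}

Conditioning and uniform randomization represent the two best fixed ways of spreading treatment over a window, in the sense of Corollary~\ref{cor}. The first asks for less total smoothness. The second allows the death hazards to supply all of it. Which is preferable depends on what is believed about the treatment decision, and on which intervention is of scientific interest.

Our results locate the thresholds. We have not settled the boundary cases, and below the thresholds our upper and lower exponents differ. The estimators serve to establish rates: they use $\gamma$, $\beta$ and $B$, and we make no claim about their efficiency or computational cost. The lower bounds remain valid in any larger model for censoring, but censoring that depends roughly on the treatment time may add further conditions. It is also open whether dependence on $n$ alone, or pooling alone, is enough to reach the threshold of Theorem~\ref{thm:pooled}.

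\begin{thebibliography}{99}
\small
\bibitem[Bickel and Ritov(1988)]{bickel} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Birg\'e and Massart(1995)]{birge} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\bibitem[Bitouz\'e et al.(1999)]{blm} Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\bibitem[Bonvini and Kennedy(2022)]{bonvini} Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
\bibitem[Cai and Low(2011)]{cai} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
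\bibitem[Chang and Kuchibhotla(2026)]{chang} Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[D\'iaz and van der Laan(2012)]{diaz} D\'iaz, I. and van der Laan, M. J. (2012). Population intervention causal effects based on stochastic interventions. \emph{Biometrics} 68, 541--549.
\bibitem[Haneuse and Rotnitzky(2013)]{haneuse} Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. \emph{Statist. Med.} 32, 5260--5277.
\bibitem[Jin and Syrgkanis(2025)]{jin} Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general functional estimation. arXiv preprint.
\bibitem[Joag-Dev and Proschan(1983)]{joag} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
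\bibitem[Kennedy(2019)]{kennedy} Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Am. Statist. Assoc.} 114, 645--656.
\bibitem[Kim and Wang(2026)]{kim} Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
\bibitem[Liu et al.(2017)]{liu} Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Martinussen et al.(2026)]{mkr} Martinussen, T., Knudsen, M. B. and Rytgaard, H. (2026). Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130.
\bibitem[Robins et al.(2008)]{robins08} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
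\bibitem[Robins et al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\bibitem[Schindl et al.(2024)]{schindl} Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.
\bibitem[Schindl and Wasserman(2025)]{geodesy} Schindl, K. and Wasserman, L. (2025). Causal geodesy: counterfactual estimation along the path between correlation and causation. arXiv:2508.08499.
\bibitem[Wen et al.(2023)]{wen} Wen, L., Marcus, J. L. and Young, J. G. (2023). Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. \emph{Statist. Meth. Med. Res.} 32, 509--523. arXiv:2112.00807.
\bibitem[Young et al.(2019)]{young} Young, J. G., Logan, R. W., Robins, J. M. and Hern\'an, M. A. (2019). Inverse probability weighted estimation of risk under representative interventions in observational studies. \emph{J. Am. Statist. Assoc.} 114, 938--947.
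\bibitem[Zhao et al.(2026)]{zhao} Zhao, Z., Ying, A. and Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.
\end{thebibliography}

\clearpage
\section*{Appendix}

The lower bounds rest on one lemma. It combines sign mixtures of the kind used by \citet{birge} and \citet{robins09} with a comparison of means as in \citet{cai}. Only the prior mean of the estimand under the alternative enters, which is what lets us handle irregular rules.

\begin{lem}\label{lem}
Let $P_0$ be a law on a space partitioned into $\mathcal X_0,\mathcal X_1,\dots,\mathcal X_N$, where $N\geq n$ and $P_0(\mathcal X_j)\leq\kappa/N\leq1/2$ for $j\geq1$. Let $a$ and $b$ have $P_0$-integral zero over each $\mathcal X_j$, $j\geq1$, and suppose that
$$
|a|\leq\epsilon_1,\qquad |b|\leq\epsilon_2,\qquad \epsilon_1+\epsilon_2\leq1/2,\qquad n^2\epsilon_2^2(\epsilon_1+\epsilon_2)^2\leq\kappa N.
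$$
For $\xi\in\{-1,1\}^N$, let $P_\xi$ and $P'_\xi$ have $P_0$-densities $1+\xi_ja$ and $1+\xi_j(a+b)$ on $\mathcal X_j$, $j\geq1$, and density 1 on $\mathcal X_0$. Suppose that $\psi(P_\xi)=\psi_0+\sum_jq_j\xi_j$ for some numbers $\psi_0,q_j$. Then the largest root mean squared error $R$ over these laws, of any estimator based on $n$ observations, satisfies
$$
R\geq c_\kappa\,|E_\xi\psi(P'_\xi)-\psi_0|,
$$
where $\xi$ is uniform and $c_\kappa>0$ depends only on $\kappa$.
\end{lem}

\noindent{\it Proof of Lemma \ref{lem}}

Let $\bar P$ and $\bar P'$ be the two mixtures of $n$-fold products. The cell labels of the observations have the same distribution under all the laws. Given the labels, different cells are independent under both mixtures. For a cell containing $k$ observations, the conditional densities with respect to $P_0(\cdot|\mathcal X_j)^k$ are
$$
\sum_{S}\prod_{i\in S}a_i\qquad\text{and}\qquad\sum_{S}\prod_{i\in S}(a_i+b_i),
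$$
where $S$ runs over the subsets of $\{1,\dots,k\}$ of even size. They agree if $k\leq1$. The first is an average of the two products $\prod_i(1\pm a_i)$, so it is at least $2^{-k}$. For $|S|=s\geq2$, the corresponding terms differ by at most $s\epsilon_2(\epsilon_1+\epsilon_2)^{s-1}\leq2\epsilon_2(\epsilon_1+\epsilon_2)$. The $\chi^2$-divergence in the cell is therefore at most $\eta8^kI(k\geq2)$, where $\eta=\epsilon_2^2(\epsilon_1+\epsilon_2)^2$.

The cell counts $n_j$ are multinomial and hence negatively associated. In particular, the mean of a product of nonnegative increasing functions of the separate counts is at most the product of the means \citep{joag}. Since $\Pr(n_j=k)\leq(\kappa n/N)^k/k!$ and $n\leq N$,
$$
1+\chi^2(\bar P',\bar P)\leq\prod_{j=1}^N\left[1+\eta E\{8^{n_j}I(n_j\geq2)\}\right]
\leq\exp(\eta n^2N^{-1}e^{8\kappa})\leq\exp(\kappa e^{8\kappa}).
$$
Under the first prior, the signs of the empty cells remain independent and uniform given the data and the other signs. Bounding the Bayes risk by the posterior variance gives $R^2\geq\sum_jq_j^2\Pr(n_j=0)\geq e^{-2\kappa}\sum_jq_j^2$. Hence $\hat\psi-\psi_0$ has $L_2(\bar P)$-norm at most $(1+e^\kappa)R$. By the Cauchy--Schwarz inequality,
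$$
|E_\xi\psi(P'_\xi)-\psi_0|\leq R+|E_{\bar P'}(\hat\psi-\psi_0)|
\leq R+\{1+\chi^2(\bar P',\bar P)\}^{1/2}(1+e^\kappa)R .
$$
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:lower}}

In this proof constants may depend on $Q$.

\emph{A submodel.} Let $L$ be uniform, let $\alpha_{02}=1$, and let there be no censoring. For a function $p(u,l)$ with $|p|\leq1/4$, set
$$
\alpha_{12}(r|u,l)=1-\frac{p(u,l)}{1+(r-u)p(u,l)},\qquad\text{so that}\qquad
S_1(r|u,l)=e^{-(r-u)}\{1+(r-u)p(u,l)\}.
$$
The law is then indexed by $(g,p)$, and $m(u,l)=e^{-1}\{1+(1-u)p(u,l)\}$. Thus
$$
\psi_Q=1-e^{-1}\{1+\Lambda(g,p)\},\qquad
\Lambda(g,p)=\iint(1-u)p(u,l)\,Q\{g(\cdot|l),l\}(du)\,dl .
$$
We give the statistician the data $(L,U^\circ,T^\circ)$. Here $U^\circ$ has density $g(\cdot|L)$ on $[0,1)$, with the remaining mass at 1. If $U^\circ<1$, then $T^\circ$ has survival function $S_1(\cdot|U^\circ,L)$ and is followed until time 1. The illness-death history can be generated from these data and an independent standard exponential time of untreated death. A lower bound for these data is therefore a lower bound for the original problem.

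On $\{U^\circ<1\}$, the likelihood ratio of $(g,p)$ to $(g',0)$ is
\begin{equation}\label{eq:lr}
\frac g{g'}\,(1+p\,s),\qquad s=T^\circ\wedge1-U^\circ-I(T^\circ\leq1).
\end{equation}
We have $|s|\leq1$, and $E(s|U^\circ,L)=0$ when $p=0$. On $\{U^\circ=1\}$ the ratio is $(1-\int g)/(1-\int g')$, and we put $s=0$.

For $g_0,g_1\in\mathcal G$, write $g_x=(1-x)g_0+xg_1$. Below we use paths $(g_x,p_x)$, $0\leq x\leq1$, that are smooth in $(x,u,l)$. They lie in the model for large $B$. We may assume that $x\mapsto\Lambda(g_x,p_x)$ is continuous. Indeed, for fixed $n$ the mean of any estimator with values in $[0,1]$ is continuous in $x$, so a discontinuity would bound $R_n(Q)$ below by a positive constant free of $n$.

\emph{The perturbations.} Let $D$ be $d$ or $d+1$. Fix a nonzero smooth function $\Delta_0$ with compact support in $(0,1)^D$, with $|\Delta_0|\leq1$, and with integral zero in its first argument. Let $1/h$ be an integer. Divide $[0,1]^D$ into $N=h^{-D}$ cubes and translate this grid by a vector $\tau$, modulo 1. On the $j$th cell, let $\Delta$ be $\xi_j$ times the rescaled copy of $\Delta_0$. Then $\Delta$ is smooth, its derivatives of order $k$ are $O(h^{-k})$, and $\Delta^2$ does not depend on $\xi$. If $\xi$ and $\tau$ are uniform, the value of $\Delta$ at \emph{every} fixed point has the same symmetric distribution. Let $Z$ have this distribution, and put $\sigma^2=EZ^2=\int\Delta_0^2$.

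We take $\epsilon=h^\gamma$ and $\delta=h^\beta$. In each construction below, $\|g\|_\gamma$ and $\|p\|_\beta$ stay bounded as $h\to0$, while $g$ and $1-\int g$ stay away from zero. As $\alpha_{01}=g/(1-\int_0^ug)$, all the laws lie in $\mathcal P(\gamma,\beta,B)$ for a fixed $B$ and small $h$.

\emph{A consequence of not withholding.} Suppose that, for some $l$, the measure $Q(g,l)(du)/g(u)$ on $[0,1)$ is the same for all $g\in\mathcal G$, and call it $w_l$. Then $\int g\,dw_l\leq1$ on $\mathcal G$. By scaling, $\int g\,dw_l\leq\int g\,du$ for all positive smooth $g$, so $w_l$ has a density bounded by 1. Since $Q$ is not a withholding rule, there must thus be $l_0$ and $g_0,g_1\in\mathcal G$ for which the two measures differ. They are separated by $(1-u)$ times a smooth function of $u$. Multiply that function by a nonnegative smooth bump around $l_0$ and use continuity in $l$. This gives a smooth $\zeta(u,l)$ such that
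\begin{equation}\label{eq:F}
F(x)=\Lambda(g_x,\zeta/g_x)\quad\text{satisfies}\quad F(0)\neq F(1).
\end{equation}
We scale $\zeta$ so that $|\zeta/g_x|\leq1/4$.

\emph{Part (a).} Take $D=d+1$ and $\Delta=\Delta(u,l)$, so that $\int_0^1\Delta(u,l)du=0$. For $i=0,1$, consider
$$
g=g_i+\epsilon\Delta,\qquad p=\delta\zeta\,(\Delta-\epsilon\Delta^2/g_i).
$$
Because $Q$ is affine, the signed measure
$$
\nu_l=Q\{g_i+\epsilon\Delta(\cdot,l),l\}-Q(g_i,l)
$$
is the same for $i=0$ and $i=1$. This follows by writing $(g_0+g_1+\epsilon\Delta)/2$ as a midpoint in two ways. Also, $\nu_l$ changes sign when $\xi$ does, since $g_i$ is the midpoint of $g_i\pm\epsilon\Delta$. Now
$$
\Lambda(g,p)=\delta\iint(1-u)\zeta\,(\Delta-\epsilon\Delta^2/g_i)\,\{Q(g_i,l)+\nu_l\}(du)\,dl .
$$
Two of the four terms are odd in $\xi$. Averaging over $\xi$ and $\tau$ leaves
$$
E\Lambda(g,p)=\delta\,E\iint(1-u)\zeta\Delta\,\nu_l(du)\,dl-\delta\epsilon\sigma^2F(i).
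$$
The first term does not depend on $i$. Hence there are $i$ and $\tau$, which we now fix, for which
\begin{equation}\label{eq:gap}
|E_\xi\Lambda(g,p)|\geq\tfrac12\sigma^2|F(1)-F(0)|\,\delta\epsilon .
\end{equation}
Let $P_0$ be the law $(g_i,0)$, let $\mathcal X_0=\{U^\circ=1\}$, and let $\mathcal X_j$ be the event that $U^\circ<1$ and $(U^\circ,L)$ is in cell $j$. By \eqref{eq:lr}, the likelihood ratio is 1 on $\mathcal X_0$ and elsewhere equals
$$
1+\epsilon\Delta/g_i+\delta\zeta\Delta(1-\epsilon^2\Delta^2/g_i^2)\,s .
$$
On $\mathcal X_j$, each of the last two terms is $\xi_j$ times a fixed function with $P_0$-integral zero. Keeping only the first gives the law $(g_i+\epsilon\Delta,0)$, for which $\Lambda=0$. Keeping only the second gives the law $\{g_i,\delta\zeta\Delta(1-\epsilon^2\Delta^2/g_i^2)\}$, for which $\Lambda$ is linear in $\xi$.

Apply Lemma~\ref{lem} with $\psi_0=1-e^{-1}$, taking $a$ from the first term if $\epsilon\geq\delta$ and from the second otherwise, and $b$ from the remaining term. Then $\epsilon_2(\epsilon_1+\epsilon_2)=O(\epsilon\delta)$. The choice
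\begin{equation}\label{eq:h}
1/h=\lceil n^{2/(2\gamma+2\beta+D)}\rceil
\end{equation}
gives $n^2\epsilon^2\delta^2\leq N$, and $N\geq n$ because $\gamma+\beta<D/2$. The lemma and \eqref{eq:gap} give $R_n(Q)\geq ch^{\gamma+\beta}$.

\emph{Part (b).} There are $g_0,g_1\in\mathcal G$, $x\in(0,1)$ and $l_0$ such that
$$Q(g_x,l_0)-(1-x)Q(g_0,l_0)-xQ(g_1,l_0)\neq0.$$
This measure has total mass zero, so its restriction to $[0,1)$ is nonzero. As before, there is a smooth $p$ with $|p|\leq1/4$ such that $F_p(x)=\Lambda(g_x,p)$ is not affine in $x$. After changing the sign of $p$ if needed, $F_p$ exceeds its chord by some $\eta>0$ at some point. The continuous function
$$
F_p(x)-(1-x)F_p(0)-xF_p(1)-\eta x(1-x)
$$
then attains its maximum at an interior point $x_0$. As in Schwarz's argument for symmetric second derivatives, it follows that
$$
F_p(x_0+y)+F_p(x_0-y)-2F_p(x_0)\leq-2\eta y^2\qquad\text{for all small }y.
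$$
Take $D=d$, $\Delta=\Delta(l)$ and $g(u|l)=g_{x_0+\epsilon\Delta(l)}(u)$, and keep $p$ fixed. Averaging over $\xi$ and $\tau$,
$$
E\Lambda(g,p)=EF_p(x_0+\epsilon Z)\leq F_p(x_0)-\eta\sigma^2\epsilon^2 .
$$
Fix $\tau$ so that the same inequality holds for the average over $\xi$. Let $P_0$ be the law $(g_{x_0},p)$, and let $\mathcal X_j$ be the event that $L$ is in cell $j$. On $\mathcal X_j$ the likelihood ratio is $1+\xi_jb$, where $b=O(\epsilon)$ and $E_{P_0}(b|L)=0$. Take $1/h=\lceil n^{2/(4\gamma+d)}\rceil$, so that $n^2\epsilon^4\leq N$ and $N\geq n$. Lemma~\ref{lem} with $a=0$ gives $R_n(Q)\geq ch^{2\gamma}$. Only the treatment hazard has been varied.

\emph{Part (c).} Return to \eqref{eq:F}, with $D=d$ and $\Delta=\Delta(l)$. For $x\in(0,1)$, consider
$$
g=g_{x+\epsilon\Delta},\qquad p=\delta\Delta\zeta/g .
$$
Averaging over $\xi$ and $\tau$ gives $E\Lambda(g,p)=\delta E\{ZF(x+\epsilon Z)\}$. Since $F$ is continuous and not constant, there is a smooth $\vartheta$ with compact support in $(0,1)$ and $\int F\vartheta'\neq0$. Then
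$$
\int\vartheta(x)E\{ZF(x+\epsilon Z)\}dx=\int F(x)E\{Z\vartheta(x-\epsilon Z)\}dx
=-\epsilon\sigma^2\int F\vartheta'+O(\epsilon^2).
$$
So $|E_\xi\Lambda(g,p)|\geq c\delta\epsilon$ for some $\tau$ and some $x$ in the support of $\vartheta$. By \eqref{eq:lr}, the likelihood ratio to $(g_x,0)$ is
$$
1+\epsilon\Delta s_0+\delta\Delta\zeta s/g_x,
$$
where $s_0=(g_1-g_0)/g_x$ on $\{U^\circ<1\}$ and $s_0=-\int(g_1-g_0)/(1-\int g_x)$ on $\{U^\circ=1\}$. Both terms have mean zero given $L$. Keeping only one of them gives the law $(g_{x+\epsilon\Delta},0)$ or $(g_x,\delta\Delta\zeta/g_x)$, for which $\Lambda$ is zero or linear in $\xi$. We conclude as in part (a), using the cells of part (b) and \eqref{eq:h} with $D=d$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:upper}}

Let $X$ consist of $L$ and the uncensored history on $[0,1]$, and let $P$ be its law. We approximate $1-\psi_Q$ by a polynomial in $P$ and then estimate that polynomial. Put $D=d$ in cases (a) and (c), and $D=d+1$ in cases (b) and (d). Take $1/h=\lfloor\rho_n^{-1/D}\rfloor$ in (a)--(c), and $1/h=\lfloor n^{1/(2\beta+1)}\rfloor$ in (d). In all cases, for large $n$,
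\begin{equation}\label{eq:nh}
nh^D\geq(\log n)^7 .
\end{equation}
Divide $[0,1]^d$ into cubes $A$ of side $h$ and write $E_Av=h^{-d}E\{I(L\in A)v\}$. The average of $E_Av$ over the cubes is $Ev$. Let $k_0=\lceil\max(\gamma,\beta)\rceil$. Monomials on a cube or rectangle are always taken in coordinates rescaled to the unit cube.

\emph{Step 1: a weight for deaths before treatment.} Let $\phi(l)$ be the vector of monomials of degree at most $3k_0$ on $A$, with first entry 1, and let $e_1$ be the first unit vector. Define
$$
G(u)=E_A\{\phi\phi^\top Y_0(u)\},\qquad H(du)=E_A\{\phi\phi^\top dN_{02}(u)\},
$$
$$
\theta(u)=e_1+\int_{[0,u)}G(s)^{-1}H(ds)\theta(s),\qquad \omega(u,l)=\phi(l)^\top\theta(u).
$$
Since $fS_0$ is bounded above and below, so are the eigenvalues of $G(u)$. Let $\Pi_u$ be the orthogonal projection onto the span of $\phi$ with weight $fS_0(u|\cdot)$ on $A$. It is bounded in the supremum norm on $A$, uniformly in $u$, $A$ and $P$. We have $\partial_u\omega=\Pi_u(\alpha_{02}\omega)$. The difference $e=\omega-1/S_{02}$ vanishes at $u=0$ and solves
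$$
\partial_ue=\Pi_u(\alpha_{02}e)-(1-\Pi_u)(\alpha_{02}/S_{02}).
$$
The last term is $O(h^\beta)$ by Taylor's theorem, so $e=O(h^\beta)$ by Gronwall's inequality. Consequently $\varepsilon_u=(1-\Pi_u)(\alpha_{02}\omega)=O(h^\beta)$. Also, $\partial_u(\omega S_{02})=-\varepsilon_uS_{02}$.

Let $\|v\|_\gamma\lesssim1$, and let $\pi_0(l)$ be a polynomial of degree at most $2k_0$ with $|\pi_0|\lesssim1$ on $A$. Then
\begin{equation}\label{eq:weak}
E_A\bigl[\pi_0v\{\omega(u,L)S_{02}(u|L)-1\}\bigr]
=-\int_0^uE_A\left\{S_0(s|L)\,\varepsilon_s\,\frac{\pi_0v}{S_{01}(s|L)}\right\}ds=O(h^{\gamma+\beta}).
\end{equation}
The last bound holds because $\pi_0v/S_{01}(s|\cdot)$ is within $O(h^\gamma)$ of the span of $\phi$, to which $\varepsilon_s$ is orthogonal.

\emph{Step 2: approximating the estimand.} A block $i$ is a pair consisting of a cube $A$ and a time interval $J$. In case (a), $J=W$. In case (b), $J$ runs over a partition of $W$ into $1/h$ intervals of equal length. In case (d), $J$ is the one such interval that contains $u^*$. In case (c), $J=[0,1]$. Let $\chi$ be the vector of monomials of degree at most $k_0$, in $l\in A$ in cases (a) and (c), and in $(u,l)\in J\times A$ in cases (b) and (d).

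In cases (a), (b) and (d), set $\Psi_i=\mathbf a^\top\Gamma^{-1}\mathbf b$, where
$$
\Gamma=\frac1{|J|}E_A\int_J\chi\chi^\top\omega\,dN_{01},\qquad
\mathbf b=\frac1{|J|}E_A\left\{I(T>1)\int_J\chi\,dN_{01}\right\}.
$$
Here $\mathbf a=|J|^{-1}E_A\int_J\chi\,du$ in (a) and (b), and $\mathbf a=E_A\chi(u^*,L)$ in (d). In case (c), set $\Psi_i=\mathbf a^\top\Gamma^{-1}\mathbf b+E_A\{I(T>1)\int w\,dN_{01}\}$, where
$$
\Gamma=E_A\{\chi\chi^\top\omega(1,L)Y_0(1)\},\qquad \mathbf b=E_A\{\chi Y_0(1)\},\qquad
\mathbf a=E_A\left\{\chi\left(1-\int w\omega\,dN_{01}\right)\right\}.
$$
Given $L$, the means of $dN_{01}(u)$, $I(T>1)dN_{01}(u)$ and $Y_0(1)$ are $S_{02}g\,du$, $mg\,du$ and $S_{01}(1|L)S_{02}(1|L)$. By \eqref{eq:weak}, replacing $\omega$ by $1/S_{02}$ changes $\Gamma$ and $\mathbf a$ by $O(h^{\gamma+\beta})$. After this replacement, $\Gamma$ is the Gram matrix of $\chi$ for a weight that is bounded above and below. Hence the eigenvalues of $\Gamma$ are bounded above and below for large $n$, and the replacement changes $\Psi_i$ by $O(h^{\gamma+\beta})$. Let $\Pi$ be the projection onto the span of $\chi$ for that weight. We evaluate $\Psi_i$ after the replacement.

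In case (a) the weight is proportional to $fc^*$, and $\Psi_i=E_A\Pi\bar m$. Since $\|\bar m\|_{\min(\gamma,\beta)}\lesssim1$ and $\|1/c^*\|_\gamma\lesssim1$, orthogonality gives
$$
E_A(\bar m-\Pi\bar m)=E_A\bigl[c^*(\bar m-\Pi\bar m)\{1/c^*-\Pi(1/c^*)\}\bigr]=O(h^{\gamma+\min(\gamma,\beta)}).
$$
In case (b) the weight is $fg$, and $\Psi_i=|J|^{-1}E_A\int_J\Pi m\,du$. Since $\|m\|_\beta\lesssim1$, the same identity with $g$ and $m$ in place of $c^*$ and $\bar m$ shows that $\Psi_i=|J|^{-1}E_A\int_Jm\,du+O(h^{\gamma+\beta})$. In case (d), $\Psi_i=E_A(\Pi m)(u^*,L)=E_Am(u^*,L)+O(h^\beta)$.

In case (c), put $z=1-\int wg\,du$, so that $1-\psi_Q=E\{z\,m(1,L)+\int wmg\,du\}$. The weight is $fS_{01}(1|\cdot)$, and $\Psi_i=E_A\{z\,\Pi m(1,\cdot)+\int wmg\,du\}$. Since $\|z/S_{01}(1|\cdot)\|_\gamma\lesssim1$, orthogonality shows that removing $\Pi$ costs $O(h^{\gamma+\beta})$.

Writing $\operatorname{ave}_i$ for the average over blocks, we have shown that
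\begin{equation}\label{eq:bias}
|\operatorname{ave}_i\Psi_i-(1-\psi_Q)|\lesssim
\begin{cases}h^{\gamma+\min(\gamma,\beta)}&\text{in (a),}\\ h^{\gamma+\beta}&\text{in (b) and (c),}\\ h^\beta&\text{in (d).}\end{cases}
\end{equation}

\emph{Step 3: a bounded polynomial.} Choose constants $\kappa,\lambda>0$ such that $\mathrm{Id}-\kappa G(u)$ and $\mathrm{Id}-\kappa\Gamma$ have operator norm at most $1-3\lambda$ throughout the model. Let $N=\lceil(\log n)^2\rceil$. In the definition of $\Psi_i$, replace each inverse $M^{-1}$ by
$$
\iota(M)=\kappa\sum_{k=0}^N(\mathrm{Id}-\kappa M)^k,
$$
and replace $\theta$ by its truncated Peano series
$$
\sum_{k=0}^N\int_{s_1<\dots<s_k<u}\Omega(ds_k)\cdots\Omega(ds_1)\,e_1,\qquad\Omega(ds)=\iota\{G(s)\}H(ds).
$$
Finally, replace every expectation by integration against a finite complex measure $\mu$. The result is a polynomial $\Phi_i(\mu)$, that is, a sum of integrals of known bounded kernels against $\mu^{\otimes k}$. Its degree is at most $k_n=O(N^3)=O\{(\log n)^6\}$.

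On the set $\|\mathrm{Id}-\kappa M\|\leq1-\lambda$, the map $\iota$ is bounded and Lipschitz uniformly in $N$, and $\iota(M)-M^{-1}=O\{(1-\lambda)^N\}$. If $\Omega$ has total variation at most $t_0$, the $k$th Peano term is at most $t_0^k/k!$. Telescoping the products shows that the series is Lipschitz on this set, from total variation to the supremum norm, with constant $e^{2t_0}$. It follows that
\begin{equation}\label{eq:trunc}
|\Phi_i(P)-\Psi_i|\lesssim n^{-1}.
\end{equation}
Define
$$
\nu_i(X)=h^{-d}I(L\in A)\left(1+|J|^{-1}\int_JdN_{01}\right),
$$
so that $E\nu_i\lesssim1$ and $\nu_i\lesssim h^{-D}$. Suppose that $\int\nu_i\,d|\mu-P|\leq r_0$. Passing from $P$ to $\mu$ changes $G$ by $O(r_0)$ uniformly in $u$, and $H$ by $O(r_0)$ in total variation. If $r_0$ is a small enough constant, $G$ stays in the set above. Then $\Omega$ and $\theta$, and in turn $\Gamma$, $\mathbf a$, $\mathbf b$ and the linear term in case (c), change by $O(r_0)$. So $\Gamma$ also stays in that set. For such an $r_0$, which does not depend on $n$,
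\begin{equation}\label{eq:ball}
|\Phi_i(\mu)|\lesssim1\qquad\text{whenever}\qquad\int\nu_i\,d|\mu-P|\leq r_0 .
\end{equation}

\emph{Step 4: the estimator.} Let $K_n$ be the Kaplan--Meier estimator of $K$ from the first $\lfloor n/2\rfloor$ observations, truncated below at $e^{-B}$. \citet{blm} show that, for $n$ independently censored observations with lifetime distribution function $F_1$ and censoring distribution function $F_2$, the Kaplan--Meier estimator satisfies
$$
\Pr\{n^{1/2}\|(1-F_2)(\hat F_1-F_1)\|_\infty>x\}\leq2.5\,e^{-2x^2+c_0x}
$$
for an absolute constant $c_0$. We apply this with the roles of death and censoring exchanged. As $\Pr(T>1)\geq e^{-B}$, we get $E\|K_n-K\|_\infty^2\lesssim n^{-1}$ on $[0,1]$.

For each of the remaining $n'=\lceil n/2\rceil$ observations, let $V=I(C\geq T\wedge1)/K_n(T\wedge1)$. Then $V\leq e^B$, and $X$ is observed whenever $V\neq0$. Write $\Phi(\mu)=\operatorname{ave}_i\Phi_i(\mu)=\sum_{k\leq k_n}\int\mathcal H_k\,d\mu^{\otimes k}$ with symmetric kernels $\mathcal H_k$, and put
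$$
\hat\Phi=\sum_{k\leq k_n}\binom{n'}k^{-1}\sum_{j_1<\dots<j_k}V_{j_1}\cdots V_{j_k}\,\mathcal H_k(X_{j_1},\dots,X_{j_k}).
$$
The estimator $\hat\psi$ is $1-\hat\Phi$, truncated to $[0,1]$.

Given $K_n$, the mean of $\hat\Phi$ is $\Phi(\mu_n)$, where $d\mu_n=(K/K_n)(T\wedge1)\,dP$. We have $\max_i\int\nu_i\,d|\mu_n-P|\lesssim\|K_n-K\|_\infty$. This maximum exceeds $r_0/2$ with probability $O(n^{-1})$, and that event contributes $O(n^{-1})$ to the mean squared error. We work on its complement, conditionally on $K_n$. By \eqref{eq:ball} and the Schwarz lemma, applied to $z\mapsto\Phi_i\{P+z(\mu_n-P)\}-\Phi_i(P)$,
\begin{equation}\label{eq:cens}
|\Phi(\mu_n)-\Phi(P)|\lesssim\|K_n-K\|_\infty .
\end{equation}

\emph{Step 5: the variance.} Let
$$
\Phi^{(k)}(x_1,\dots,x_k)=\partial_{z_1}\cdots\partial_{z_k}\Phi\Bigl(\mu_n+\sum_jz_j\delta_{x_j}\Bigr)\Big|_{z=0}
=k!\sum_{j\geq k}\binom jk\int\mathcal H_j(x_1,\dots,x_k,\cdot)\,d\mu_n^{\otimes(j-k)}.
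$$
The term of order $k$ in the Hoeffding decomposition of $\hat\Phi$ is the $U$-statistic whose kernel is the fully degenerate part of $V_1\cdots V_k\Phi^{(k)}/k!$. These terms are orthogonal, and taking the degenerate part does not increase the $L_2$-norm. Hence
$$
\operatorname{var}(\hat\Phi)\leq\sum_{k=1}^{k_n}\binom{n'}k^{-1}\frac{e^{2Bk}}{(k!)^2}\,E\{\Phi^{(k)}(X_1,\dots,X_k)^2\}.
$$
By \eqref{eq:ball} and Cauchy's estimate on the polydisc $|z_j|\leq r_0/\{2k\nu_i(x_j)\}$,
$$
|\Phi^{(k)}(x_1,\dots,x_k)|\lesssim(2k/r_0)^k\operatorname{ave}_i\prod_{j=1}^k\nu_i(x_j).
$$
Let $\bar\nu=\operatorname{ave}_i\nu_i$. There is a constant $C_1$ with $E(\nu_i\nu_{i'})\leq C_1h^{-D}$ for all pairs of blocks, so
$$
E\Bigl\{\operatorname{ave}_i\prod_{j=1}^k\nu_i(X_j)\Bigr\}^2=\operatorname{ave}_{i,i'}\{E(\nu_i\nu_{i'})\}^k\leq(C_1h^{-D})^{k-1}E\bar\nu^2 .
$$
We also have $k!\binom{n'}k\geq(n/4)^k$ for $k\leq k_n$, and $k^{2k}/k!\leq(ek)^k$. Therefore, for a constant $C_2$,
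$$
\operatorname{var}(\hat\Phi)\lesssim\frac{E\bar\nu^2}n\sum_{k=1}^{k_n}k\left(\frac{C_2k}{nh^D}\right)^{k-1}\lesssim\frac{E\bar\nu^2}n,
$$
because $k_n/(nh^D)\to0$ by \eqref{eq:nh}. In cases (a)--(c), $\bar\nu\leq1+1/|W|$. In case (d), $E\bar\nu^2\lesssim1/h$. Together with \eqref{eq:bias}, \eqref{eq:trunc} and \eqref{eq:cens}, this gives the four bounds. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:pooled}}

Use the notation of case (a) above. On each cube let $\pi=\Pi(1/c^*)$, so that $\pi c^*-1=O(h^\gamma)$, and define
$$
q_n(u|l)=\pi(l)g(u|l)+\frac{1-\pi(l)c^*(l)}{|W|},\qquad u\in W.
$$
This function integrates to 1 over $W$, and
$$q_n-g/c^*=(\pi c^*-1)(g/c^*-1/|W|)=O(h^\gamma).$$
In particular $q_n$ is positive for large $n$. Let $m_W=|W|^{-1}\int_Wm\,du$, which satisfies $\|m_W\|_\beta\lesssim1$. Then
$$
E_A\int_Wmq_n\,du=E_A(c^*\pi\bar m)+E_A\{c^*(1/c^*-\pi)m_W\}.
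$$
Since $\Pi$ is self-adjoint for the weight $fc^*$, the first term equals $E_A\Pi\bar m$. In the second term $m_W$ can be replaced by $m_W-\Pi m_W$, so that term is $O(h^{\gamma+\beta})$. By Step 2,
$$\operatorname{ave}_i\Psi_i=E\int_Wmq_n\,du+O(h^{\gamma+\beta}),$$
and Steps 3--5 give the stated error bound.

For the converse, apply the proof of Theorem~\ref{thm:lower}(c) to $\Qu$, with $g_0=1/4$, $g_1=1/2$, and a smooth $\zeta$ for which $(1-u)\zeta$ is a small positive constant on $W$. Then $F(x)$ is proportional to $1/g_x$, so \eqref{eq:F} holds. Under every law used in that proof, $m(u,l)$ is constant in $u\in W$. All interventions supported on $W$ therefore have the same risk as $\Qu$ under these laws, and the same lower bound applies to them. \hfill$\square$

\end{document}
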